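# Exact Unit Commitment in Almost Linear Time for Large Price-Elastic Systems with Randomly Perturbed Costs

Claude

*Autonomous unpublished manuscript*

*Abstract*—Lagrangian relaxation schedules $I$ generating units over $N$ periods with an effort roughly linear in $I$, but only approximately. We show that large systems can be scheduled exactly under two main conditions. First, the no-load cost of each unit in each period carries independent noise of arbitrarily small fixed size. Second, supply is elastic, in the sense that one unit moves the marginal price by $O(1/I)$. For bounded data, a fixed number of coupling constraints per period, and $\log N\le I^{1/30}$, our algorithm finds a certified optimal schedule with probability at least $1-1/n$, where $n=IN$. It uses $n^{1+o(1)}$ operations and $Nn^{o(1)}$ single-period dispatch calculations. The elasticity may come from an outside supplier. If approximate prices are given, it may instead come from the running units, and demand may then be a hard constraint. Branch-and-bound with Lagrangian bounds needs $2^{\Omega(N)}$ nodes on instances of the same class, and dropping either main condition makes the problem NP-hard under randomized reductions. The results are asymptotic and the constants are very large.

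## I. INTRODUCTION

An electric utility has to decide, for every hour of a planning horizon, which of its generating units will run. Startup costs and minimum up and down times link the hours, while demand and reserve requirements link the units. The resulting *unit commitment problem* is strongly NP-hard [9].

Two kinds of guarantee are available. Branch-and-bound methods, such as that of Muckstadt and Koenig [2], find the optimum but have no useful time bound. Relaxation methods are fast but approximate. Bertsekas, Lauer, Sandell, and Posbergh [1] proved that the relative duality gap vanishes as the number of units grows. They also observed that their dual method needs a number of iterations that hardly depends on this number. On these grounds they gave up exact optimality in exchange for linear growth in computation. Related gap estimates and rounding methods appear in [3]–[5] and [8], and, for smooth coupling costs like ours, in [6] and [7]. All of these guarantee a nearly optimal schedule.

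The purpose of this paper is to show that exact optimality need not be given up in large systems that meet two conditions.

1) *The no-load costs are perturbed independently for each unit and period.* The size of the perturbation is fixed but may be arbitrarily small. Capacities, startup costs, and demands need not be random. This is the setting of smoothed analysis [10].

2) *Supply is elastic.* Losing one of the $I$ units raises the marginal price by $O(1/I)$.

For bounded data and horizons up to $\exp(I^{1/30})$, we then obtain an optimal schedule in almost linear time with high probability. The reason is structural. In each period, an optimal schedule differs from the Lagrangian schedule in only $O(\log n/\log\log n)$ units, where $n=IN$, and the candidates can be listed in advance.

The closest earlier results concern random integer programs with few constraints. Dyer and Frieze [12], Dey, Dubey, and Molinaro [13], and Borst, Dadush, Huiberts, and Tiwari [14] solve such programs exactly in polynomial time. Their constraint matrices are random, and their exponents grow with the number of constraints, which here is proportional to $N$. Beier and Vöcking [11] characterize smoothed polynomial complexity by the existence of a randomized pseudopolynomial algorithm, so their method does not reach strongly NP-hard problems. Our bound is consistent with their theorem because it is not polynomial in the density of the noise. We know of no earlier polynomial bound for exact unit commitment with random costs when both $I$ and $N$ grow.

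Several ingredients have a history. Restricting the search to variables of small reduced cost is the core idea for knapsack problems [12], [15]. Our estimate for near ties uses the isolation argument [11], [16]. Section V is related to results on decay of sensitivity in smooth programs [17], and Section VI adapts the hole-filling argument of elliptic regularity theory [18]. The new difficulty is that the total duality gap grows with the horizon. We must therefore show that an optimal integer schedule cannot spend much of that gap in any one place.

The paper is organized as follows. Section II states the problem and the first theorem, and Section III introduces the dual problem. Section IV studies a single unit. Section V solves the dual problem, and Section VI constructs an optimal schedule. Section VII bounds the failure probability. Section VIII treats hard demand constraints. Section IX gives the lower bounds. These show, in particular, that the model of [1], with both constraints hard and no elasticity, remains intractable under cost noise alone. Section X summarizes the results.

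## II. PROBLEM FORMULATION

There are units $i=1,\dots,I$ and periods $t=1,\dots,N$. We put $n=IN$ and use the following notation.

- $u_i^t\in\{0,1\}$ is the status of unit $i$ in period $t$. We write $u_i$ for the schedule of unit $i$ and $u^t$ for the statuses in period $t$. Statuses before period 1 are given.
- $S_i^t(u_i^{t-\tau},\dots,u_i^t)$ is the startup or shutdown cost. The value $+\infty$ forbids a pattern. The set of schedules with finite cost is $U_i$.
- $c_i^t$ is the no-load cost, paid when the unit is on.
- $G_i^t\subset\mathbb R^m$ is the set of supplies, such as power and reserve, available when the unit is on.
- $C_i^t(g)$ is the fuel cost of supplying $g\in G_i^t$.

The requirement in period $t$ is $D^t\in\mathbb R^m$. The part not supplied by the units is bought outside at cost $C_0^t$. The economic dispatch cost of $y\in\{0,1\}^I$ is thus

$$\Psi^t(y)=\min_{g_i\in G_i^t}\Big\{\sum_i y_iC_i^t(g_i)+C_0^t\Big(D^t-\sum_i y_ig_i\Big)\Big\}.\tag{2.1}$$

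The problem is to minimize

$$J(u)=\sum_{i,t}\big[S_i^t(u_i^{t-\tau},\dots,u_i^t)+c_i^tu_i^t\big]+\sum_t\Psi^t(u^t).\tag{2.2}$$

The model of [1] has $m=2$ and $\tau=1$, with $C_0^t$ equal to zero on the nonpositive orthant and $+\infty$ elsewhere.

We fix $m$, $\tau$, and $K\ge1$, and make three assumptions.

**A1.** The finite values of $S_i^t$ lie in $[0,K]$, and $U_i$ is nonempty. For all $w,w'\in U_i$ and all $s$, some schedule in $U_i$ agrees with $w$ for $t\le s$ and with $w'$ for $t>s+\tau$.

**A2.** Each $G_i^t$ is a nonempty compact convex subset of the unit ball. Each $C_i^t$ is convex and continuous, with $|C_i^t|\le K$. The $c_i^t$ are independent random variables in $[-K,K]$, with densities bounded by $K$. All other data are deterministic.

**A3.** Each $C_0^t$ is convex. It lies everywhere within $K/I$ of a known convex function $\tilde C_0^t$ whose gradient has norm at most $K$ and Lipschitz constant $K/I$.

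Minimum up and down times of at most $\tau_0$ satisfy A1 with $\tau=2\tau_0$. To see this, hold the status $w^s$ through period $s+\tau_0$. If $w'$ has that status somewhere in $[s+\tau_0,s+2\tau_0]$, keep holding and join $w'$ there. Otherwise join $w'$ immediately.

The outside supplier in A3 may represent interchange, must-run plants, price-responsive load, or a reserve demand curve. Its share of the market may be an arbitrarily small fixed fraction. For $m=1$, A3 also holds for a piecewise linear tariff whose slope is bounded by $K$ and rises by at most $K/I$ over any unit interval. One takes $\tilde C_0^t$ to be its centered moving average over a unit interval.

We count arithmetic operations on real numbers. An evaluation of $S_i^t$, or of the profit function (3.1) below, counts as one operation. A *single-period problem* is an evaluation of (2.1), or a minimization over $\mathbb R^m$ of its dual (3.2), possibly with a proximal term. For $m=1$ and piecewise linear or quadratic costs with $O(I)$ pieces in total, sorting solves such a problem in $O(I\log I)$ operations.

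**Theorem 1.** *Assume A1–A3 and $\log N\le I^{1/30}$. There is a deterministic algorithm that either returns an optimal schedule or reports failure, and the probability of failure is at most $1/n$. It performs $n^{1+O(1/\log\log n)}$ operations and solves $Nn^{O(1/\log\log n)}$ single-period problems. The implied constants depend only on $m$, $\tau$, and $K$.*

The algorithm does not need to know the distributions of the costs. Throughout, $\kappa$ denotes a constant that depends only on $m,\tau,K$ and may change from line to line. We assume that $I$ exceeds such a constant, since otherwise $n$ is bounded and enumeration suffices.

## III. THE DUAL PROBLEM AND THE RELAXED PROBLEM

At a price $\lambda\in\mathbb R^m$, a running unit earns

$$\pi_i^t(\lambda)=\max_{g\in G_i^t}\{\lambda\cdot g-C_i^t(g)\}.\tag{3.1}$$

This function is convex and 1-Lipschitz. Let $h^t(\lambda)=(\tilde C_0^t)^*(\lambda)-\lambda\cdot D^t$, where the star denotes the convex conjugate. For $x\in[0,1]^I$, put

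$$\Phi^t(\lambda,x)=h^t(\lambda)+\sum_i x_i\pi_i^t(\lambda).\tag{3.2}$$

By A3, the domain of $h^t$ lies in the ball of radius $K$, and $\Phi^t(\cdot,x)$ is strongly convex with modulus $\sigma=I/K$. Its minimizer $\Lambda^t(x)$ is the *dispatch price*. Convex duality gives

$$\big|\Psi^t(y)+\min_\lambda\Phi^t(\lambda,y)\big|\le K/I.\tag{3.3}$$

Let $\lambda=\Lambda^t(x)$ and $\lambda'=\Lambda^t(x')$. Adding the strong convexity inequalities at these two minimizers, we obtain

$$\sigma|\lambda-\lambda'|^2\le-\sum_i(x_i-x_i')\big[\pi_i^t(\lambda)-\pi_i^t(\lambda')\big],\qquad |\lambda-\lambda'|\le\frac{\|x-x'\|_1}{\sigma}.\tag{3.4}$$

There are also subgradients $g_i\in\partial\pi_i^t(\lambda)$, of norm at most one, with $-\sum_ix_ig_i\in\partial h^t(\lambda)$. The vector $\xi=\sum_i(x_i'-x_i)g_i$ is then a subgradient of $\Phi^t(\cdot,x')$ at $\lambda$. Hence

$$|\lambda'-\lambda|\le\frac{|\xi|}{\sigma},\qquad 0\le\Phi^t(\lambda,x')-\Phi^t(\lambda',x')\le\frac{|\xi|^2}{2\sigma}.\tag{3.5}$$

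A *price vector* is a sequence $\lambda=(\lambda^t)$ with $\|\lambda\|_\infty=\max_t|\lambda^t|\le2K$. A *profit array* is an array $p=(p_i^t)$ with $|p_i^t|\le3K$. An example is $\pi(\lambda)=(\pi_i^t(\lambda^t))$. Define

$$F_i(w,p)=\sum_t\big[S_i^t(w^{t-\tau},\dots,w^t)+(c_i^t-p_i^t)w^t\big].$$

A schedule $u$ is a *response to $p$* if each $u_i$ minimizes $F_i(\cdot,p)$. A response to $\pi(\lambda)$ is called a *response at $\lambda$*. Dynamic programming finds one in $O(n)$ operations.

The dual problem is to maximize

$$q(\lambda)=\sum_i\min_wF_i(w,\pi(\lambda))-\sum_th^t(\lambda^t).$$

Let $\lambda_*$ be its solution. By the minimax theorem there is a random response $v$ at $\lambda_*$ such that

$$\lambda_*^t=\Lambda^t(\mathbb Ev^t)\qquad\text{for all }t.\tag{3.6}$$

We call $v$ the *relaxed solution*. Only its marginals enter (3.6), so we take the $v_i$ independent. In Sections V and VI, expectations refer to randomized schedules, with the costs held fixed.

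An optimal schedule $u$ is a response as well. Let $y_0$ and $y_1$ be $u^t$ with entry $i$ set to zero and to one, and put $p_i^t=\Psi^t(y_0)-\Psi^t(y_1)$. With the other units fixed, $J$ equals $F_i(u_i,p)$ plus a constant, so $u$ responds to $p$. The difference $\min\Phi^t(\cdot,y_1)-\min\Phi^t(\cdot,y_0)$ lies between $\pi_i^t(\Lambda^t(y_1))$ and $\pi_i^t(\Lambda^t(y_0))$. By (3.3) and (3.4),

$$\big|p_i^t-\pi_i^t(\Lambda^t(u^t))\big|\le3K/I.\tag{3.7}$$

## IV. NEAR TIES IN THE SINGLE-UNIT PROBLEM

Changes to a schedule that are more than $\tau$ periods apart affect different terms of $F_i$. They can therefore be made independently, and their costs add.

Given two schedules of a unit, group the periods in which they differ. Two consecutive such periods belong to the same group if they are at most $\tau$ apart. We call each group an *excursion*, and the smallest interval containing it its *span*. Each excursion can be applied or undone on its own.

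For an interval $Q$, let $F_i^Q$ be the sum of those terms of $F_i$ that involve only periods of $Q$. Let $w,z\in U_i$. Two applications of A1 give $w'\in U_i$ that equals $w$ outside $Q$ and equals $z$ on all but the first and last $\tau$ periods of $Q$. (If $|Q|\le2\tau$, take $w'=w$.) Only $O(\tau)$ bounded terms are unaccounted for, so there is a constant $\kappa_0$ such that, for every profit array,

$$F_i(w',p)-F_i(w,p)\le F_i^Q(z,p)-F_i^Q(w,p)+\kappa_0.\tag{4.1}$$

Set

$$\eta=\frac1{16K},\qquad B=2\tau\Big\lceil\frac{\kappa_0+1}{\eta}\Big\rceil,\qquad L=B\lceil4^{B+1}\log n\rceil.$$

By our assumptions, $L$ exceeds any given constant, $e^{-L}\le n^{-4}$, and $L^{28}\le I$.

An interval $A$ of $B$ periods is an *$\alpha$-anchor* of unit $i$ for $p$ if there is $z\in U_i$ such that

$$F_i^A(w,p)\ge F_i^A(z,p)+\alpha\,\big|\{t\in A:w^t\ne z^t\}\big|\qquad\text{for all }w\in U_i.$$

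If the profits on $A$ change by at most $\epsilon$, then $A$ remains an $(\alpha-\epsilon)$-anchor with the same $z$.

**Lemma 1.** *a) For fixed $p$, an interval $A$ of $B$ periods is a $4\eta$-anchor with probability at least $4^{-B}$. This event depends only on the $c_i^t$ with $t\in A$.*

*b) Let $A$ be an $\eta$-anchor for both $p$ and $\tilde p$, with the same $z$. Suppose $A$ lies in the span of an excursion between $w$ and $\tilde w$. Then $F_i(w,p)$ or $F_i(\tilde w,\tilde p)$ can be lowered by at least one through a change inside $A$.*

*Proof:* a) Let $z$ minimize $F_i^A$ when every cost equals its median. Then $A$ is a $4\eta$-anchor if $c_i^t$ is at least $4\eta$ below its median wherever $z^t=1$, and at least $4\eta$ above it wherever $z^t=0$. Each of these $B$ independent events has probability at least $1/2-4\eta K=1/4$.

b) The two schedules differ at least once in any $\tau$ consecutive periods of $A$. One of them therefore differs from $z$ in at least $B/2\tau$ periods of $A$. By (4.1), its cost can be lowered by $\eta B/2\tau-\kappa_0\ge1$. ∎

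The *excess* of $w$ on an interval $Q$ at prices $\l�ambda$ is the largest reduction of $F_i(w,\pi(\lambda))$ obtainable by a change inside $Q$. It depends on $w$ only through the periods within distance $\tau$ of $Q$.

Let $|Q|\le L$. We call the pair $(i,Q)$ *$\theta$-tied at $\lambda$* if two schedules in $U_i$ differ by a single excursion with span $Q$, and their excesses on $Q$ add up to at most $\theta|Q|/I$. This property depends on costs and prices only through their values on $Q$. Moreover,

$$\theta\text{-tied at }\lambda\ \text{ and }\ \max_{t\in Q}|\lambda^t-\mu^t|\le\theta'/I\quad\Longrightarrow\quad(\theta+2\theta')\text{-tied at }\mu.\tag{4.2}$$

**Lemma 2.** *There are constants $a,a_0>0$ such that, for fixed $\lambda$ and $\theta\le a_0I$,*

$$P\{(i,Q)\text{ is }\theta\text{-tied at }\lambda\}\le\kappa\,\frac\theta I\,e^{-2a|Q|}.$$

*Proof:* Let $s$ be the first period of $Q$. Choose $\lfloor(|Q|-1)/(B+\tau)\rfloor$ intervals of $B$ periods in $Q\setminus\{s\}$, more than $\tau$ apart. By Lemma 1b), each $4\eta$-anchor among them contributes at least one to the sum of the two excesses. A tie therefore allows at most $a_0|Q|$ such anchors. Take $a_0=4^{-B}/(4B+4\tau)$. By Lemma 1a) and Hoeffding's inequality, this event has probability at most $\kappa e^{-3a|Q|}$ for some $a>0$. It does not involve $c_i^s$.

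Now fix all other costs, and fix one of the at most $4^\tau$ patterns on the $\tau$ periods on either side of $Q$. The best cost with $w^s=1$ minus the best cost with $w^s=0$ equals $c_i^s$ plus a constant. The two tied schedules differ at $s$, so this difference has absolute value at most $\theta|Q|/I$. The conditional probability of a tie is thus at most $4^\tau\cdot2K\theta|Q|/I$. Multiplying the two bounds completes the proof. ∎

Let $\mathcal N_t(\theta)$ be the set of units $i$ that have a $\theta$-tied pair $(i,Q)$ with $t\in Q$, and put

$$\chi_t=\sup_{\theta\ge1}\frac{|\mathcal N_t(\theta)|}{\theta}.$$

Both quantities depend on the prices. We call a price vector *regular* if $\chi_t\le L^3$ for all $t$ and, for every unit, every interval of $L$ periods in the horizon contains a $2\eta$-anchor.

All these quantities can be computed in $O(nL^2)$ operations. Anchors are tested by enumerating the patterns on $B$ periods. The least $\theta$ for which $(i,Q)$ is tied is found by dynamic programming on pairs of schedules, once for each boundary pattern. Forward and backward passes identify the patterns that extend to schedules in $U_i$.

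## V. SOLUTION OF THE DUAL PROBLEM

This section is deterministic. For a center $t_0$ and a scale $R\ge L$, put $\omega_t=e^{-|t-t_0|/R}$ and

$$\|\delta\|_R^2=\max_{t_0}\sum_t\omega_t\delta_t^2.$$

Then $\|\delta\|_\infty\le\|\delta\|_R\le\sqrt{3R}\,\|\delta\|_\infty$. Sequences are extended by zero outside the horizon.

**Lemma 3.** *Let $\mu$ be regular. Let $v$ respond to $\tilde p$ and $u$ respond to $p$, where*

$$|\tilde p_i^t-\pi_i^t(\mu^t)|\le\theta/I,\qquad|p_i^t-\tilde p_i^t|\le\delta_t,\qquad1\le\theta\le\eta I/2.$$

*Let $\nu_t$ be the number of excursions between $u$ and $v$ whose spans contain $t$. Put*

$$\bar\delta_t=\max_{|s-t|\le L}\delta_s,\qquad Y_t=\sum_i(u_i^t-v_i^t)(p_i^t-\tilde p_i^t),\qquad Z=\theta\sqrt R+I\|\delta\|_R.$$

*a) If $\bar\delta_t\le\eta/2$, every excursion of a unit $i$ whose span $Q$ contains $t$ has $|Q|<L$, and $(i,Q)$ is $(2\theta+I\bar\delta_t)$-tied at $\mu$.*

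*b) We have $\|\nu\|_R\le L^4Z$ and, for every center, $\sum_t\omega_tY_t\ge-L^6Z\|\delta\|_R/R$.*

*Proof:* a) If $|Q|\ge L$, then $Q$ contains a $2\eta$-anchor for $\pi(\mu)$ within distance $L$ of $t$. This is an $\eta$-anchor for both $p$ and $\tilde p$, so Lemma 1b) contradicts the optimality of $u_i$ or of $v_i$. Hence $|Q|<L$.

At $\mu$, the excess of $v_i$ on $Q$ is at most $\theta|Q|/I$. The schedule obtained by applying the excursion to $v_i$ has the same excess as $u_i$, which is at most $(\theta/I+\bar\delta_t)|Q|$.

b) We have $\nu_t\le L^3(2\theta+I\bar\delta_t)$. This follows from a) and regularity when $\bar\delta_t\le\eta/2$, and from $\nu_t\le I$ otherwise. Since $R\ge L$, we also have $\|\bar\delta\|_R^2\le e(2L+1)\|\delta\|_R^2\le9L\|\delta\|_R^2$. The bound on $\|\nu\|_R$ follows.

Consider next the sum of $Y_t$ over an interval $[b,b']$. An excursion lying entirely in the interval contributes a nonnegative amount. This is seen by undoing it in $u_i$, applying it to $v_i$, and adding the two optimality inequalities.

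Any other excursion that contributes has a span containing an endpoint, say $b$. If $\bar\delta_b\le\eta/2$, its contribution is at least $-L\bar\delta_b$ by a). Otherwise apply (4.1) to both schedules, on the part of the span inside the interval. Adding the two inequalities bounds the contribution below by $-2\kappa_0\ge-L\bar\delta_b$. Thus

$$\sum_{t=b}^{b'}Y_t\ge-L\big(\nu_b\bar\delta_b+\nu_{b'}\bar\delta_{b'}\big).$$

Apply this to $[t_0-j,t_0+j]$, multiply by $(1-e^{-1/R})e^{-j/R}$, and sum over $j\ge0$. The result is

$$\sum_t\omega_tY_t\ge-\frac{2L}R\sum_t\omega_t\nu_t\bar\delta_t\ge-\frac{2L}R\|\nu\|_R\|\bar\delta\|_R,$$

which gives the second bound. ∎

The first consequence is that approximate equilibria have nearly the same prices in every period.

**Proposition 1.** *Let $\mu$ be regular and $\rho\ge1$. Let $v$ be a random response at $\mu$, and let $u$ be a random response to a fixed array $p$. Suppose that, for all $i$ and $t$,*

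$$|\Lambda^t(\mathbb Ev^t)-\mu^t|\le\rho/I,\qquad|p_i^t-\pi_i^t(\Lambda^t(\mathbb Eu^t))|\le\rho/I.$$

*Then $|\Lambda^t(\mathbb Eu^t)-\mu^t|\le L^8\rho/I$ for all $t$.*

*Proof:* Put $d_t=|\Lambda^t(\mathbb Eu^t)-\Lambda^t(\mathbb Ev^t)|$. Use Lemma 3 with $\tilde p=\pi(\mu)$, $\theta=1$, $\delta_t=d_t+2\rho/I$, and $R=L^7$. By (3.4),

$$\sigma d_t^2\le\mathbb E\,[-Y_t+2\rho\nu_t/I].$$

Let $s=I\|d\|_R/(\rho\sqrt R)$, so that $Z\le\rho\sqrt R\,(s+5)$. Multiply by $\omega_t$, sum over $t$, and use $\sum_t\omega_t\nu_t\le\sqrt{3R}\,\|\nu\|_R$. Maximizing over the center gives

$$s^2/K\le(s+5)^2/L+4L^4(s+5).$$

Hence $s\le\kappa L^4$, and $d_t\le\kappa L^{15/2}\rho/I$. ∎

To compute prices, start from any price vector $\lambda_0$. Given $\lambda_k$, find a response $u_k$ at $\lambda_k$ and set

$$\lambda_{k+1}^t=\arg\min_\lambda\Big\{\Phi^t(\lambda,u_k^t)+\frac{\beta\sigma}2|\lambda-\lambda_k^t|^2\Big\},\qquad\beta=L^{71}.\tag{5.1}$$

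Let $\hat\lambda$ be the result of $L^{73}$ iterations. We have not tried to reduce these exponents.

**Proposition 2.** *If some regular $\mu$ satisfies $\|\mu-\lambda_*\|_\infty\le L^{12}/I$, then $\|\hat\lambda-\lambda_*\|_\infty\le1/I$.*

*Proof:* Put $d_{k,t}=|\lambda_k^t-\lambda_*^t|$ and $r=|\lambda_{k+1}^t-\lambda_k^t|$. Apply Lemma 3 to $u_k$ and the relaxed solution $v$, with $\theta=L^{12}$, $\delta=d_k$, and $R=L^{38}$. Add the strong convexity inequalities at the minimizers in (5.1) and (3.6). Since each $\pi_i^t$ is 1-Lipschitz,

$$\frac{(\beta+2)\sigma}2d_{k+1,t}^2+\frac{\beta\sigma}2r^2\le\frac{\beta\sigma}2d_{k,t}^2+\mathbb E\,[-Y_t+\nu_tr].$$

Use $\nu_tr-\beta\sigma r^2/2\le\nu_t^2/(2\beta\sigma)$ and take weighted sums. With $s_k=I\|d_k\|_R$, we obtain

$$(\beta+2)s_{k+1}^2\le\beta s_k^2+\frac{2K}{L^{32}}(L^{31}+s_k)s_k+\frac{K^2}{L^{63}}(L^{31}+s_k)^2\le(\beta+1)s_k^2+\frac12.$$

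Thus $s_{k+1}^2-\frac12\le\frac{\beta+1}{\beta+2}\big(s_k^2-\frac12\big)$. Since $s_0^2\le e^L$, we have $s_k\le1$ after $L^{73}$ iterations. ∎

## VI. OBTAINING AN OPTIMAL UNIT COMMITMENT SCHEDULE

Put $H=L^{1/10}$ and $W=\lceil L^{6/5}\rceil$. A *window* is an interval of $W$ consecutive integers. The algorithm computes $\hat\lambda$ and a response $\hat u$ at $\hat\lambda$. With $\mathcal N_t$ and $\chi_t$ evaluated at $\hat\lambda$, it reports failure unless the following tests are passed.

- **T1.** The vector $\hat\lambda$ is regular, and $|\Lambda^t(\hat u^t)-\hat\lambda^t|\le L^4/I$ for all $t$.
- **T2.** For every window $V$, $\sum_{t\in V}\chi_t\le HW$.
- **T3.** For all $t$, $|\mathcal N_t(\sqrt L)|\le\lceil6L/\log L\rceil$.

**Proposition 3.** *Suppose T1 and T2 hold, and let $u$ be any optimal schedule. For each $t$, the set $\{i:u_i^t\ne\hat u_i^t\}$ is contained in $\mathcal N_t(L^{13})$ and has at most $L^{9/10}$ elements outside $\mathcal N_t(\sqrt L)$.*

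*Proof:* Apply Proposition 1 with $\mu=\hat\lambda$, the response $\hat u$, and $\rho=L^4$. Comparison with the relaxed solution $v$ gives $\|\lambda_*-\hat\lambda\|_\infty\le L^{12}/I$. Proposition 2 improves this bound to $1/I$. Comparison with $u$, using (3.7), gives

$$|\Lambda^t(u^t)-\hat\lambda^t|\le L^{12}/I.\tag{6.1}$$

Lemma 3a) now yields three facts.

- Every excursion between $u$ and either $\hat u$ or a realization of $v$ has span shorter than $L$ and is $L^{13}$-tied at $\hat\lambda$. This proves the first assertion.
- Two realizations of $v$ differ in period $t$ only on $\mathcal N_t(2)$.
- A realization of $v$ differs from $\hat u$ in period $t$ only on $\mathcal N_t(3)$.

Fix a realization of $v$. For an excursion $e$ between $u_i$ and $v_i$, let $Q_e$ be its span. Let $\rho_e/I\ge0$ be the increase in $F_i(v_i,\pi(\lambda_*))$ caused by applying it. By (4.2), the pair $(i,Q_e)$ is $(2+\rho_e/|Q_e|)$-tied at $\hat\lambda$. Spread $\rho_e$ evenly over the span by setting

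$$\gamma_t=\sum_{e:\,t\in Q_e}\frac{\rho_e}{|Q_e|},\qquad\gamma(V)=\sum_{t\in V}\gamma_t.$$

Separating the excursions with $\rho_e/|Q_e|\le\theta$ from the others, we find that the number $\nu_t$ of spans containing $t$ satisfies

$$\nu_t\le3\theta\chi_t+\gamma_t/\theta\qquad\text{for all }\theta\ge1.\tag{6.2}$$

Take five consecutive windows $V_1,\dots,V_5$. By T2 and Markov's inequality, some $b\in V_1$ has both $\chi_b\le3H$ and $\gamma_b\le3\gamma(V_1)/W$. Choosing $\theta=1+\sqrt{\gamma_b/H}$ in (6.2) gives

$$\nu_b^2\le\kappa\big(H^2+H\gamma(V_1)/W\big).\tag{6.3}$$

Choose $b'\in V_5$ in the same way.

Let $w$ be obtained from $u$ by undoing every excursion whose span lies strictly between $b$ and $b'$. This includes all excursions whose spans meet $V_3$. For any schedule $y$,

$$J(y)=\sum_iF_i(y_i,\pi(\lambda_*))-\sum_th^t(\lambda_*^t)+\sum_tE^t(y^t),$$

where $E^t(y^t)=\Psi^t(y^t)+\Phi^t(\lambda_*^t,y^t)$. Since $J(u)\le J(w)$, it follows that

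$$\gamma(V_3)\le I\sum_{b<t<b'}\big[E^t(w^t)-E^t(u^t)\big].\tag{6.4}$$

Let $g_i^t$ be the subgradients in (3.5) for $x=\mathbb Ev^t$, and put $\xi^t=\sum_i(v_i^t-\mathbb Ev_i^t)g_i^t$. Let $j_t$ be the number of units with $w_i^t\ne v_i^t$. By (3.3) and (3.5), we have $E^t(u^t)\ge-K/I$ and

$$E^t(w^t)\le\frac KI\big(1+|\xi^t|^2+j_t^2\big).$$

Between $b$ and $b'$, the schedules $w$ and $v$ differ only on excursions whose spans contain $b$ or $b'$. These spans are shorter than $L$, so

$$\sum_{b<t<b'}j_t^2\le L(\nu_b^2+\nu_{b'}^2).$$

Because the $v_i$ are independent, $\mathbb E|\xi^t|^2\le|\mathcal N_t(2)|\le2\chi_t$.

Let $\gamma^*$ be the largest value of $\mathbb E\gamma(V)$ over all windows. In (6.4), bound the sum of the $|\xi^t|^2$ by the sum over all five windows, and use (6.3) and T2. Taking expectations and maximizing over $V_3$, we obtain

$$\gamma^*\le\kappa\Big(HW+LH^2+\frac{LH}W\,\gamma^*\Big).$$

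Since $LH/W\le L^{-1/10}$, the last term can be absorbed on the left. Hence $\gamma^*\le\kappa L^{13/10}$.

Finally, fix $t$ and choose a realization of $v$ with $\gamma_t\le\gamma^*$. Suppose $i\notin\mathcal N_t(\sqrt L)$ and $u_i^t\ne\hat u_i^t$. Then $v_i^t=\hat u_i^t$, so unit $i$ has an excursion through $t$, and this excursion has $\rho_e/|Q_e|>\sqrt L-2$. There are at most $\gamma^*/(\sqrt L-2)\le L^{9/10}$ such units. ∎

Let $\mathcal C^t$ be the set of status vectors that Proposition 3 allows in period $t$. By T1 and T3,

$$|\mathcal C^t|\le2^{\lceil6L/\log L\rceil}\,(L^{16}+1)^{L^{9/10}}=n^{O(1/\log\log n)}.$$

The algorithm evaluates $\Psi^t$ on $\mathcal C^t$. It then minimizes $J$ over $\mathcal C^1\times\cdots\times\mathcal C^N$ by dynamic programming, taking the last $\tau$ status vectors as the state. This requires $O(n\max_t|\mathcal C^t|^{\tau+1})$ operations. By Proposition 3 the result is optimal. The price iteration and the tests add $nL^{O(1)}$ operations and $NL^{O(1)}$ single-period problems.

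This proves all of Theorem 1 except the bound on the failure probability.

## VII. AN ESTIMATE OF THE FAILURE PROBABILITY

Lemma 2 concerns fixed prices, whereas $\hat\lambda$ depends on the costs. We remove this dependence in two stages.

### A. Regularity

For fixed $\lambda$, the response $u(\lambda)$ is almost surely unique, so its mean over the costs is continuous in $\lambda$. By (3.4) and Brouwer's theorem, there is a deterministic price vector $\bar\lambda$ with

$$\bar\lambda^t=\Lambda^t(\bar x^t),\qquad\bar x=\mathbb E\,u(\bar\lambda).\tag{7.1}$$

Each of the following three events has probability $1-O(n^{-3})$.

1) For every unit, every interval of $L$ periods contains a $4\eta$-anchor for $\pi(\bar\lambda)$. Such an interval splits into $L/B$ independent blocks, so by Lemma 1a) it fails with probability at most $n^{-4}$.

2) For all $t$, $|\Lambda^t(u^t(\bar\lambda))-\bar\lambda^t|\le K\sqrt{mL/I}$. This follows from (3.5) and Hoeffding's inequality, because the units respond independently.

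3) Simultaneously for all price vectors, all $t$, and all $\theta\ge1$,

$$|\mathcal N_t(\theta)|\le\kappa(\theta+L^2).\tag{7.2}$$

To verify 3), approximate the prices within distance $L$ of $t$ to accuracy $1/I$ by a grid of $e^{\kappa L^2}$ points. By (4.2), it suffices to bound $|\mathcal N_t(j+2)|$ at the grid points for integers $1\le j\le I$. This count is a sum $X$ of independent indicators. We have $\mathbb EX\le\kappa j$, by Lemma 2 when $j+2\le a_0I$ and trivially otherwise. The inequality $P\{X\ge x\}\le e^{2\mathbb EX-x}$ and a union bound give (7.2).

Let $\Omega$ be the intersection of the three events. On $\Omega$, every price vector within $2\eta$ of $\bar\lambda$ is regular. Proposition 1, with $\mu=\bar\lambda$ and $\rho=K\sqrt{mIL}$, gives

$$\|\lambda_*-\bar\lambda\|_\infty\le\kappa L^{17/2}/\sqrt I\le L^{-5}.\tag{7.3}$$

Thus $\lambda_*$ is regular. By Proposition 2, $\|\hat\lambda-\lambda_*\|_\infty\le1/I$, and so $\hat\lambda$ is regular too.

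Lemma 3a) shows that $\hat u^t$ differs from each realization of $v^t$ in at most $3L^3$ units. By (3.4),

$$|\Lambda^t(\hat u^t)-\hat\lambda^t|\le(3KL^3+1)/I.$$

Hence T1 holds on $\Omega$.

### B. The Number of Near Ties

For a set $T$ of at most $L^4$ units, let $\lambda_T$ solve the dual problem with these units deleted and with the same functions $h^t$. It is independent of the costs of the units in $T$.

Complete the relaxed solution of the smaller problem by responses of the deleted units at $\lambda_T$. By (3.4), the dispatch prices change by at most $K|T|/I$. Proposition 1, with $\mu=\lambda_*$ and $\rho=KL^4$, then shows that on $\Omega$

$$\|\lambda_T-\lambda_*\|_\infty\le L^{13}/I.\tag{7.4}$$

Fix a set $\mathcal G\subset\mathbb R^m$ of $L^{O(m)}$ offsets that approximates the ball of radius $2L^{13}/I$ to accuracy $1/I$. On $\Omega$, the following holds for every such $T$, every $\lambda$ within $1/I$ of $\lambda_*$, and every interval: there are offsets $o^t\in\mathcal G$ such that $\lambda_T+o$ is within $1/I$ of $\lambda$ on that interval. We set $o^t=0$ elsewhere. The estimates below cover all these vectors $\lambda$ at once, and in particular they cover $\hat\lambda$.

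*Test T2:* Fix a window $V$ and a power of two $\theta$ with $1\le\theta\le2L^2$. Put $z=\theta WL^{1/20}$, and suppose that

$$\sum_{t\in V}|\mathcal N_t(\theta)|>2z.\tag{7.5}$$

A minimal subcover of a finite union of intervals splits into two subfamilies, each consisting of disjoint intervals. Hence there is a family $\mathcal F$ of $\theta$-tied pairs $(i,Q)$ with three properties: each $Q$ meets $V$, the intervals of each unit are disjoint, and the total length is at least $z$. We may assume that $|\mathcal F|\le\lceil z\rceil\le L^4$.

Let $T$ be the set of units appearing in $\mathcal F$. By (4.2), all pairs of $\mathcal F$ are $(\theta+2)$-tied at $\lambda_T+o$, for one of at most $|\mathcal G|^{3W}$ choices of $o$.

Fix $\mathcal F$ and $o$, and condition on the costs outside $T$. The prices $\lambda_T+o$ are then fixed, and the ties are independent events. By Lemma 2, the probability that $\Omega$ and (7.5) both occur is at most

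$$|\mathcal G|^{3W}\sum_{\mathcal F}\prod_{(i,Q)\in\mathcal F}\frac{\kappa\theta}Ie^{-2a|Q|}\ \le\ |\mathcal G|^{3W}e^{-az}\prod_{(i,Q):\,Q\cap V\ne\emptyset}\Big(1+\frac{\kappa\theta}Ie^{-a|Q|}\Big).$$

The right side is at most $\exp(\kappa W\log L+\kappa\theta W-az)\le e^{-W}$.

By (7.2), $\chi_t\le\kappa+2\sum_\theta|\mathcal N_t(\theta)|/\theta$, where the sum is over the powers of two above. If (7.5) occurs for no $V$ and $\theta$, we conclude that

$$\sum_{t\in V}\chi_t\le\kappa WL^{1/20}\log L\le HW.$$

*Test T3:* Put $k=\lceil6L/\log L\rceil$ and $\ell=\lceil\sqrt L\,\rceil$. Suppose that $\mathcal N_t(\sqrt L)$ contains a set $T$ of $k$ units. This time use offsets only on $[t-\ell,t+\ell]$.

By (4.2) and (7.4), for some $o$ every $i\in T$ has a pair $(i,Q)$ with $t\in Q$ that is of one of two kinds at $\lambda_T+o$. Either $|Q|\le\ell$ and the pair is $(\sqrt L+2)$-tied, or $|Q|>\ell$ and it is $L^{14}$-tied.

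For fixed $T$ and $o$, these events are conditionally independent across units. By Lemma 2, each has probability at most

$$\kappa\big(\sqrt L+L^{14}e^{-a\ell}\big)/I\le\kappa\sqrt L/I.$$

The probability that $\Omega$ occurs and such a set $T$ exists is therefore at most

$$|\mathcal G|^{2\ell+1}\binom Ik\Big(\frac{\kappa\sqrt L}I\Big)^k\le e^{\kappa\sqrt L\log L}\,L^{-k/3}\le e^{-L}.$$

Summing over periods, windows, and values of $\theta$, we find that the total failure probability is $O(n^{-2})$. This completes the proof of Theorem 1. ∎

## VIII. SYSTEMS WITHOUT OUTSIDE SUPPLY

We now let the running units provide the elasticity. The function $C_0^t$ may be any closed proper convex function, including one that imposes hard constraints. Define $h^t$ with $C_0^t$ in place of $\tilde C_0^t$. Then $\Psi^t(y)=-\inf_\lambda\Phi^t(\lambda,y)$. We replace A3 by a local condition.

**A3′.** There is a deterministic $\bar\lambda$ with $\|\bar\lambda\|_\infty\le K$ such that each $\bar\lambda^t$ minimizes $\Phi^t(\cdot,\bar x^t)$, where $\bar x=\mathbb E\,u(\bar\lambda)$. There are also known positive semidefinite matrices $M_0^t$ and $M_i^t\preceq\mathrm{Id}$ such that the functions

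$$h^t(\lambda)-\tfrac12\lambda\cdot M_0^t\lambda,\qquad\pi_i^t(\lambda)-\tfrac12\lambda\cdot M_i^t\lambda$$

are convex within distance $1/K$ of $\bar\lambda^t$, and

$$M_0^t+\sum_i\bar x_i^tM_i^t\succeq(I/K)\,\mathrm{Id}.$$

Consider, for example, a single hard demand constraint and quadratic fuel costs of bounded curvature. Then A3′ holds, for a suitable $K$, if the prices that clear the market in expectation are bounded and, in every period, a fixed fraction of the units is expected to run at a fixed distance from both output limits.

**Theorem 2.** *Assume A1, A2, A3′, and $\log N\le I^{1/30}$. Suppose the algorithm is given prices $\mu$, which may depend on the costs, with $\|\mu-\bar\lambda\|_\infty\le(\log n)^{-5}$. Then the conclusions of Theorem 1 hold.*

*Proof:* Put $r=L^{-4}$. Define the problem *confined at $\mu$* by restricting $h^t$ to the ball of radius $r$ about $\mu^t$, and replacing $\Psi^t(y)$ by the negative of the restricted minimum of $\Phi^t(\cdot,y)$. The confined cost of a schedule never exceeds its true cost. The two are equal when every restricted minimum is attained in the interior of its ball.

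The algorithm first checks that $\mu$ is regular and that a response $y$ at $\mu$ satisfies

$$M_0^t+\sum_iy_i^tM_i^t\succeq\frac{3I}{4K}\,\mathrm{Id}\qquad\text{for all }t.\tag{8.1}$$

We claim that the preceding arguments then apply to the confined problem, with $2K$ in place of $K$ throughout.

Strong convexity of $\Phi^t(\cdot,x)$ was needed only for vectors $x$ of a particular form. They are obtained from responses at prices in the balls and from optimal schedules, by mixing these unit by unit and altering at most $L^4$ further units.

The argument before (3.7), with any choice of minimizers, shows that an optimal confined schedule responds to an array within $r$ of $\pi(\mu)$. So does every response at prices in the balls. By Lemma 3a), all these schedules agree with $y^t$ outside the set $\mathcal N_t(2+Ir)$ computed at $\mu$.

Every relevant $x$ thus differs from $y^t$ in at most $L^3(2+Ir)+L^4\le2I/L$ entries. By (8.1), $\Phi^t(\cdot,x)$ is strongly convex on the ball with modulus $I/2K$. This proves the claim.

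The algorithm now runs the method of Section VI on the confined problem, starting from $\mu$. It accepts the result if all its dispatch prices are interior to the balls. An accepted schedule minimizes a lower bound for $J$ and attains that bound, so it is optimal.

It remains to bound the failure probability. By Hoeffding's inequality, with probability $1-O(n^{-3})$ the left side of (8.1) for $y=u(\bar\lambda)$ is at least $(I/K-m\sqrt{IL})\,\mathrm{Id}$ for all $t$. Suppose that this event and events 1) and 3) of Section VII-A occur. Then every admissible $\mu$ is regular. By Lemma 3a), a response at $\mu$ differs from $u(\bar\lambda)$ in at most $2I/L$ units per period, so (8.1) holds as well.

We may therefore apply Section VII to the problem confined at the deterministic point $\bar\lambda$, with A3′ supplying (7.1). By (7.3), its dual solution $\lambda_*$ is interior to the balls. By concavity, $\lambda_*$ also solves the unconfined dual problem, and hence the dual problem confined at $\mu$.

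Section VII proves regularity, T2, and T3 for all prices within $1/I$ of $\lambda_*$, and these properties do not involve $h^t$. Proposition 2 and the last step of Section VII-A apply to the problem confined at $\mu$, so T1–T3 are passed. By (6.1) and (7.3), the final dispatch prices lie within $(\log n)^{-5}+L^{-5}+2L^{12}/I<r$ of $\mu$. The result is therefore accepted. ∎

The proof also shows that, with the same probability, the dual solution of the given instance is an admissible choice of $\mu$.

## IX. LOWER BOUNDS

In the first and third examples below, $m=1$, fuel costs are zero, and $C_0^t(y)=y^2/2I$ for $|y|\le I$, continued linearly. Thus A3 holds.

*The problem is strongly NP-hard without condition 1).* Take an instance of exact cover by 3-sets [19], with a unit for each set and a period for each element. Let $D^t=1$. A running unit supplies one if its set contains element $t$, and zero otherwise. Each change of status after period 1 costs one.

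For any no-load costs in $[0,1/(4In)]$, the optimal cost is at most $1/4I$ if an exact cover exists, and at least $1/2I$ otherwise. The same example shows that no version of Theorem 1 can be polynomial in both $n$ and $K$ unless NP = RP.

*The problem is NP-hard under randomized reductions without condition 2).* Take $N=1$ and $m=2$, with hard demand and reserve constraints as in [1]. Consider an instance of exact cover with $3k$ elements and $s$ triples. Encode triple $j$ by $a_j=\sum_e(k+1)^e$, where the sum is over its elements, and let $b$ be the same sum over all elements. No carries occur in a sum of $k$ of the $a_j$. Hence $b$ is such a sum, with repetition allowed, if and only if an exact cover exists.

Create $k^2s$ units of each type $j$, with fixed supply $(\frac14+\epsilon a_j,\frac12-\epsilon a_j)$. Let the requirement be $(\frac k4+\epsilon b,\frac k2-\epsilon b)$, where $\epsilon=1/(100kb)$. Adding the two constraints shows that at least $k$ units must run. Exactly $k$ units suffice if and only if their numbers $a_j$ add up to $b$.

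Let the costs be uniform on $[1,1+\zeta]$, for any fixed $\zeta\in(0,1]$. With probability at least $1-se^{-ks/2}$, every type has a unit costing at most $1+1/2k$. The optimal cost is then at most $k+\frac12$ if an exact cover exists, and at least $k+1$ otherwise.

*Branch-and-bound needs $2^{\Omega(N)}$ nodes under A1–A3.* We consider trees whose bound at a node is the minimum of the relaxed cost over a convex set containing the schedules of that node. This includes Lagrangian bounds with variables fixed. We use the midpoint argument for such trees (see [20]).

Take no switching costs, supplies equal to one, $D^t=I$, and costs uniform on $[0,1]$. Call a period *split* if, for some $k$, its $k$th smallest cost equals $1-(k-1+f)/I$ with $f\in[0.49,0.51]$. These events are disjoint for different $k$. For $|k-I/2|\le\sqrt I$, Stirling's formula shows that the $k$th smallest cost has density at least $\sqrt I/\kappa$ on the required interval. A period is therefore split with probability at least $1/\kappa$, and with probability $1-e^{-\Omega(N)}$ there are $\Omega(N)$ split periods.

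In a split period, the relaxed optimum runs the $k-1$ cheapest units and a fraction $f$ of the next one. Measure cost above this optimum in multiples of $1/2I$. Every integer choice costs at least $0.49^2$. The two roundings cost at most $0.51^2$, and their midpoint costs at most $0.01^2$.

By the Gilbert–Varshamov bound, there are $2^{\Omega(N)}$ ways of rounding the split periods such that any two differ in at least a quarter of them. Complete each by the same optimal choices in the other periods. Since $\frac34(0.51)^2+(0.01)^2<(0.49)^2$, the midpoint of any two of these schedules has relaxed cost below the integer optimum. No leaf of a tree that proves optimality can contain two of them.

## X. SUMMARY AND EXTENSIONS

For bounded data, independently perturbed costs, elastic supply, and $\log N\le I^{1/30}$, unit commitment can be solved exactly in almost linear time with high probability. A number of price updates polylogarithmic in $IN$ locates the dual solution. A dynamic program over the few nearly tied units of each period then finds the optimum and certifies it. The proof uses only A1–A3 or A3′, so it applies equally to other systems of on/off devices coupled through a convex cost.

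The constants grow very rapidly with $K$ and $\tau$, and we make no claim about running times at present system sizes. We also do not treat ramping limits, which link the dispatch of different periods. Two questions remain open. One is whether a single time-invariant perturbation per unit suffices. The other is whether perturbing the capacities as well as the costs gives polynomial time when a hard reserve constraint is binding.

## REFERENCES

[1] D. P. Bertsekas, G. S. Lauer, N. R. Sandell, Jr., and T. A. Posbergh, "Optimal short-term scheduling of large-scale power systems," *IEEE Trans. Automat. Contr.*, vol. AC-28, pp. 1–11, 1983.

[2] J. A. Muckstadt and S. A. Koenig, "An application of Lagrangian relaxation to scheduling in power-generation systems," *Operations Res.*, vol. 25, pp. 387–403, 1977.

[3] J.-P. Aubin and I. Ekeland, "Estimates of the duality gap in nonconvex optimization," *Math. Operations Res.*, vol. 1, 1976.

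[4] M. Udell and S. Boyd, "Bounding duality gap for separable problems with linear constraints," *Comput. Optimiz. Appl.*, vol. 64, 2016.

[5] B. Dubois-Taine and A. d'Aspremont, "Frank-Wolfe meets Shapley-Folkman: A systematic approach for solving nonconvex separable problems with linear constraints," arXiv:2406.18282, 2024.

[6] M. Wang, "Vanishing price of decentralization in large coordinative nonconvex optimization," *SIAM J. Optimiz.*, vol. 27, 2017.

[7] J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer, and C. Wan, "Large-scale nonconvex optimization: Randomization, gap estimation, and numerical resolution," *SIAM J. Optimiz.*, vol. 33, 2023.

[8] S. Regev, E. J. R. Brody, C. Foltz, E. Tsybina, and S. Peles, "Fast relax-and-round unit commitment with economic horizons," arXiv:2603.15934, 2026.

[9] P. Bendotti, P. Fouilhoux, and C. Rottner, "On the complexity of the unit commitment problem," *Ann. Operations Res.*, vol. 274, 2019.

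[10] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

[11] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, vol. 35, 2006.

[12] M. E. Dyer and A. M. Frieze, "Probabilistic analysis of the multidimensional knapsack problem," *Math. Operations Res.*, vol. 14, 1989.

[13] S. S. Dey, Y. Dubey, and M. Molinaro, "Branch-and-bound solves random binary IPs in poly(n)-time," *Math. Programming*, vol. 200, 2023.

[14] S. Borst, D. Dadush, S. Huiberts, and S. Tiwari, "On the integrality gap of binary integer programs with Gaussian data," *Math. Programming*, vol. 197, 2023.

[15] E. Balas and E. Zemel, "An algorithm for large zero-one knapsack problems," *Operations Res.*, vol. 28, 1980.

[16] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, vol. 7, 1987.

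[17] S. Shin, M. Anitescu, and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," *SIAM J. Optimiz.*, vol. 32, 2022.

[18] K.-O. Widman, "Hölder continuity of solutions of elliptic systems," *Manuscripta Math.*, vol. 5, 1971.

[19] M. R. Garey and D. S. Johnson, *Computers and Intractability*. San Francisco: Freeman, 1979.

[20] S. S. Dey, Y. Dubey, and M. Molinaro, "Lower bounds on the size of general branch-and-bound trees," *Math. Programming*, vol. 198, 2023.
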